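# Smooth games can be solved at the Knuth–Moore branching factor under any move ordering

Claude

*Autonomous unpublished manuscript*

## Abstract

Every exact algorithm must read at least $b^{h/2}$ leaves of a game-tree of degree $b$ and height $h$. AlphaBeta reaches this bound when it is told the best moves. Without that information, both the worst case and the model with independent continuous leaves require exponentially more. We show that this exponential gap closes once the consequences of mistakes are slightly random. Call a game with values in $(0,1)$ *smooth at scale $\sigma$* if best moves are unique and, along each line of play, the value reached by a mistake has conditional density $O(1/\min(\sigma,R))$, where $R$ is the length of its feasible range. No independence is assumed. For fixed $b$ and $\sigma h\to\infty$, we prove that a deterministic best-first search of AO\* type reads $b^{h/2+o(h)}$ leaves with high probability, simultaneously for all move orderings. The scale $1/h$ is the right one: at $\sigma=1/(h+5)$, some smooth games force the Saks–Wigderson branching factor, about $b/2$, on every randomized algorithm. We also show that the forward model of Boige, Boumaza and Scherrer has optimal branching factor exactly $\sqrt b$ for every atomless distribution and every $b\ge2$. On each of these distributions AlphaBeta, Scout and SSS\* have a strictly larger branching factor. The search uses exponential memory, and our upper bounds do not cover games with tied best moves.

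## 1 Introduction

We study two-player zero-sum games given as trees of height $h$ and branching degree $b$, in which a maximizing player MAX and a minimizing player MIN alternate. An algorithm has to find the minimax value of the root, and it pays for each leaf it reads.

Knuth and Moore [9] showed that $b^{h/2}$ leaves are always needed, and that ALPHA-BETA achieves this order when best moves are searched first. When nothing is known about the moves, the classical results are negative. On win/loss trees, the best randomized algorithm has a worst-case branching factor of about $b/2$ [18]. In the *standard model*, with independent continuous leaves, ALPHA-BETA has a branching factor of order $b/\log b$ and no algorithm improves on it [15, 22]. These results suggest that the rate $\sqrt b$ has to be bought with knowledge of the game.

Boige, Boumaza and Scherrer [4] argue that the standard model is a poor benchmark, because its values concentrate around a single number. Their *forward model* generates values from the root downward and keeps them spread out at every height. For finitely many values, they find that the classic algorithms appear to share one branching factor, which can be as large as the worst case. They propose it as a measure of the difficulty of the game, and they leave continuous values for future work.

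In this work, we show that spread-out values make games as easy as possible, in a setting much wider than the forward model. We let an adversary build the game from the top down, and only require that it cannot control the outcome of a mistake to a precision finer than $\sigma$. Our results, for fixed $b\ge2$, are the following.

1. **Smooth games have branching factor $\sqrt b$.** If $\sigma h\to\infty$, a deterministic algorithm without parameters reads $b^{h/2+o(h)}$ leaves with high probability. This holds even if the moves are reordered by someone who has seen the whole tree (Theorem 5.1). For constant $\sigma$, a fixed ordering and a slightly stronger form of smoothness, the expected overhead is $e^{O(\sqrt{h\ln h})}$ (Theorem 5.2).
2. **The threshold is at $\sigma$ of order $1/h$.** At $\sigma=1/(h+5)$, smooth games can be as hard as the worst win/loss games, for all randomized algorithms (Theorem 5.3).
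3. **The atomless forward model has optimal branching factor $\sqrt b$** (Theorem 6.1). ALPHA-BETA, SCOUT and SSS\* miss this rate on every atomless distribution, and on some they do no better than the worst-case rate (Theorem 6.2).

The upper bounds come from one deterministic inequality (Theorem 4.2). It bounds the cost of the search by the number of times the value, along a single line of play, falls below its record and then reaches it again. Smoothness makes such events rare on all lines at once.

## 2 Notations and background

**Game formalism.** A game is a complete $b$-ary tree of height $h$ with real leaf values and a MAX node at the root. We use the minimax view, because our algorithm treats the two players differently. The value of a node $v$ is $x(v)$. A child of $v$ is *best* if its value is $x(v)$, and a move to any other child is a *mistake*. A *line* is a path from the root to a leaf. An *ordering* specifies a left-to-right order on the children of each node.

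**Algorithmic complexity and branching factor.** An algorithm is *exact* if it returns the root value of every game. For a random game, $I_A(h)$ denotes the expected number of leaves read by algorithm $A$, and
$$r_A=\liminf_{h\to\infty}I_A(h)^{1/h}$$
is its branching factor. Every exact algorithm reads at least $b^{\lceil h/2\rceil}+b^{\lfloor h/2\rfloor}-1\ge b^{h/2}$ leaves of every game [9], so $r_A\ge\sqrt b$.

For $q\in[0,1]$, put
$$t(q)=\sum_{j=1}^{b-1}\Big(1-\frac jb\Big)(1-q)^j,\qquad \rho(q)=\frac{t(q)+\sqrt{t(q)^2+4b}}2 .$$
This is the branching factor of SOLVE on binary forward games, computed in [4]. We have $\rho(q)>\sqrt b$ for $q<1$. The number
$$\rho(0)=\frac{b-1+\sqrt{b^2+14b+1}}4$$
is the worst-case rate of Saks and Wigderson [18].

**The forward model.** Let $\mu$ be a distribution on $\mathbb R$, and let $\nu$ be the law of $-X$ for $X\sim\mu$. In the minimax view, the *F-game* of [4] is generated as follows. The root value has law $\mu$. A node with value $x$ passes $x$ to one uniformly chosen child. The other children receive independent values, with law $\nu$ conditioned on $(-\infty,x]$ at a MAX node, and with law $\mu$ conditioned on $[x,\infty)$ at a MIN node. For these conditionings to make sense, we always assume that $\mu([-X,\infty))>0$ for $\mu$-almost every $X$.

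## 3 The smooth model

Consider a random game with values in $(0,1)$. A mistake by MAX lowers the value and a mistake by MIN raises it. The *room* available for a mistake at $v$ is therefore $R(v)=x(v)$ at a MAX node and $R(v)=1-x(v)$ at a MIN node.

**Definition 3.1.** Let $0<\sigma\le1\le\kappa$. The game is *$(\sigma,\kappa)$-smooth* if almost surely every internal node has a unique best child, and if for every line $v_0,\dots,v_h$, every $i<h$ and every interval $I$,
$$\Pr\big[x(v_{i+1})\in I\setminus\{x(v_i)\}\ \big|\ x(v_0),\dots,x(v_i)\big]\le\frac{\kappa\,|I|}{\min(\sigma,R(v_i))}. \tag{1}$$
It is *strongly smooth* if (1) still holds when we also condition on the values of all siblings of $v_1,\dots,v_i$.

Condition (1) concerns one line at a time. Siblings and subtrees may depend on each other in any way, and the laws may change from node to node.

The main example is an adversary who builds the tree from the top down. At a node $v$, knowing everything drawn so far, it selects the best child. For each other child it selects a window of length $\min(\sigma,R(v))$ inside the feasible range, and that child's value is drawn uniformly from the window. The resulting game is strongly $(\sigma,1)$-smooth.

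Two F-games are special cases, once $(-1,1)$ is rescaled to $(0,1)$. The uniform law on $(-1,1)$ gives $\sigma=1$, and the uniform law on $(0,1)$ gives $\sigma=1/2$.

It matters that the noise acts on the outcomes of mistakes. Small noise on the leaves alone would not help, since a hard win/loss game with payoffs $1/4$ and $3/4$ can be recovered from it by rounding.

## 4 A single tree: the analysis of the CEILING algorithm

**Algorithm description.** Each node $v$ has a *ceiling* $U(v)$, which is its minimax value when all unread leaves are set to $+\infty$. The *favourite* of a MAX node is its leftmost child with the largest ceiling. A leaf is *solved* once it has been read, a MIN node once all its children are solved, and a MAX node once its favourite is solved.

```
Algorithm 1: CEILING(root)
while root is not solved:
    v ← root
    while v is not a leaf:
        if v is a MAX node:  v ← favourite of v
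        else:                v ← leftmost unsolved child of v
    read v, then update ceilings and solved flags along the line
return U(root)
```

We always have $U(v)\ge x(v)$, and by induction equality holds at solved nodes. Each descent passes through unsolved nodes only, so it reads a new leaf. The algorithm is therefore exact. It only compares values, and it takes $O(bh)$ operations per leaf read.

This is the AO\* scheme [13] applied to minimax with the trivial heuristic $+\infty$, and we do not claim the scheme as new. It differs from SSS\* [21] in one respect. SSS\* hands the bound of a MIN node down to the next child, and leaves that child as soon as it is shown to reach the bound. CEILING never hands a bound down, and moves past a child of a MIN node only when its exact value is known.

**Complexity analysis.** The *record* $p(v)$ is the largest value on the path from the root to $v$, including $v$. A *round* is a path $(v,y,z)$ of two moves starting at a MAX node $v$. A node is *visited* if some descent passes through it.

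**Lemma 4.1.** *If $(v,y,z)$ is a round and $z$ is visited, then every left sibling of $z$ has value at least $p(v)$.*

The point is that $p(v)$ is built from true values, which the algorithm does not know yet. It prunes as though it did.

Since $x(y)\le p(v)$ and $x(y)\le x(z)$, each round is of exactly one of three types:

- a *fall*, if $x(z)<p(v)$;
- a *ride*, if $x(y)=p(v)$;
- a *jump*, if $x(y)<p(v)\le x(z)$.

The types do not depend on the ordering. By Lemma 4.1, falls and rides each multiply the number of visited nodes by at most $b$, which is the Knuth–Moore rate for two moves. Only jumps cost more.

**Theorem 4.2.** *Suppose that every internal node has a unique best child, and that every line contains at most $J\le h/2$ jumps. Then, under every ordering, the number of leaves read by CEILING is at most*
$$b^{\lceil h/2\rceil+J}\left(\frac{e(h+1)}{2J+1}\right)^{2J+1}.$$

Both statements are proved in Appendix A.1.

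## 5 Average-case analysis on smooth games

### 5.1 Analysis of CEILING

To use Theorem 4.2 we need $J=o(h)$. Away from the top of the range, most jumps raise the record by a noticeable amount, and this cannot happen often. Near the top, records can be arbitrarily close together. There, a mistake by MAX usually sends the value far down, and MIN needs many moves to bring it back. These two observations give the main result, proved in Appendices A.2 and A.3.

**Theorem 5.1.** *Fix $b\ge2$ and $\kappa\ge1$. There is a constant $C$ such that the following holds for every $(\sigma,\kappa)$-smooth game with $s=\sigma h\ge C$. With probability at least $1-b^{-h}$, under all orderings simultaneously, the number of leaves read by CEILING is at most*
$$b^{h/2}\exp\Big(Ch\,\frac{\ln\ln s}{\ln s}\Big).$$

The cost never exceeds $b^h$, so the exceptional event adds at most $1$ to its expectation. Hence $r_{\rm CEILING}=\sqrt b$ whenever $\sigma h\to\infty$, and this is optimal among exact algorithms.

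When the ordering cannot anticipate the values below a node, the overhead is much smaller. The proof is in Appendix A.4.

**Theorem 5.2.** *Fix $b$, $\sigma$ and $\kappa$. On every strongly $(\sigma,\kappa)$-smooth game, searched in its given ordering,*
$$I_{\rm CEILING}(h)\le b^{h/2}\,e^{O(\sqrt{h\ln h})}.$$

### 5.2 Analysis of arbitrary algorithms at small noise

The condition $\sigma h\to\infty$ cannot be dropped. When $\sigma$ is of order $1/h$, the range has room for a small penalty at every move. Such penalties break all ties in a hard win/loss game without revealing anything about it.

**Theorem 5.3.** *Let $b\ge2$, $h\ge1$ and $\sigma\le1/(h+5)$. There is a strongly $(\sigma,1)$-smooth game on which every randomized algorithm that decides with probability at least $2/3$ whether the root value exceeds $1/2$ reads at least $\rho(0)^h/(3b)$ leaves in expectation.*

The proof is in Appendix A.5.

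## 6 Average-case analysis on the forward model

### 6.1 Analysis of CEILING

An atomless law need not have a density, so its F-game need not satisfy (1). The argument behind Theorem 5.1 still applies once values are measured by their quantiles (Appendix A.3).

**Theorem 6.1.** *For every atomless $\mu$ and every $b\ge2$, the F-game satisfies $I_{\rm CEILING}(h)=b^{h/2+o(h)}$. Its optimal branching factor is therefore exactly $\sqrt b$. The estimate remains true if the worst ordering is chosen after the game has been drawn.*

### 6.2 Analysis of ALPHA-BETA, SCOUT and SSS\*

The classic algorithms do not reach this rate. Each of them runs a full threshold test on a large subtree, and such a test makes no use of how far a value lies from the threshold (Appendix A.6).

**Theorem 6.2.** *Let $\mu$ be atomless, let $b\ge2$, and put $q=\mu((-\infty,0))$. Then $q<1$, and on the F-game each of ALPHA-BETA, SCOUT and SSS\* has branching factor at least $\rho(q)>\sqrt b$. If $q=0$, there is almost surely an ordering under which ALPHA-BETA reads all $b^h$ leaves.*

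For example, let $\mu$ be uniform on $(0,1)$ and $b=10$. The three classic algorithms have branching factor at least $\rho(0)\approx6.13$, while CEILING has $\sqrt{10}\approx3.16$. Under the worst ordering, ALPHA-BETA reads all $N=b^h$ leaves of this game and CEILING reads $N^{1/2+o(1)}$. For atomless laws, the branching factor of ALPHA-BETA thus does not measure the difficulty of the game.

## 7 Related works

Average-case analysis of game search began with the standard model [2, 14, 15, 22]. In that model SSS\* has the same branching factor as ALPHA-BETA [17], so best-first search gains nothing exponential. With finitely many independent values, the rate $\sqrt b$ is reached outside a critical case, because the root value collapses [14]. Our games reach that rate while their values remain spread out. Descriptions of the visited leaves through sibling values, in the style of Lemma 4.1, go back to [2, 9, 17].

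Top-down generators in which one child inherits its parent's value appear in [8, 12]. The closest work is [4], which analyzes ALPHA-BETA and SCOUT on such a model with finitely many values. It gives no algorithm with a branching factor proved smaller than that of ALPHA-BETA, and no lower bound for arbitrary algorithms beyond [9]. The relation between AO\* and SSS\* is studied in [10], and [16] expresses SSS\* as a sequence of null-window searches. Optimistic minimax search [6] also descends according to local bounds.

Smoothed analysis is due to Spielman and Teng [20], and its formulation through bounded densities to Beier and Vöcking [3]. The effect of noise on the number of records of a sequence was studied in [1]. Smoothed analyses of games on graphs, such as [5, 11], perturb the rewards and bound the running time in terms of an explicitly given graph. We perturb minimax values, and read only a small part of the input.

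The lower bound in Appendix A.5 uses the hard distribution and the shrinking argument of Saks and Wigderson [18], which Santha [19] extended to bounded error. Our contribution there is the smooth embedding. Finally, quantum algorithms evaluate every minimax tree with $N^{1/2+o(1)}$ queries [7]. Theorem 5.1 reaches the same exponent deterministically on smooth games.

## 8 Discussion and limitations

**Discussion.** For fixed $b$, there are two regimes. If the outcome of a mistake is uncertain on a scale much larger than $1/h$, the Knuth–Moore branching factor is attainable with no knowledge of the moves. At scale $1/(h+5)$, the full worst-case rate can occur. In both cases the relevant quantity for our search is the number of jumps, which is defined on a single tree and could be measured on solved games.

**Limitations.** Our upper bounds assume unique best moves, so they say nothing about win/draw/loss games or about the finite-valued distributions of [4]. We do not claim that real games are smooth. The results are asymptotic, and the overhead in Theorem 5.1 decreases slowly. We do not know whether any unbounded overhead over $b^{h/2}$ is necessary for constant $\sigma$. We also do not determine the optimal branching factor when $\sigma h$ is a large constant. Like SSS\*, CEILING stores the tree it has explored, and we leave open whether polynomial memory suffices.

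## 9 Broader impact

This work is theoretical. It suggests that the cost of exact planning depends on how finely outcomes are distinguished, as well as on how well moves are ordered. That may be relevant to solvers that use real-valued evaluations.

## A Proof material

Throughout, $k=\lfloor h/2\rfloor$. The number of leaves read is at most $b^{h-2k}$ times the number of visited nodes at depth $2k$.

### A.1 Proofs of Lemma 4.1 and Theorem 4.2

**Proof of Lemma 4.1.** Consider a descent through $v$, $y$ and $z$, and the ceilings at that moment. The favourite of a MAX node has the same ceiling as that node. Every child of a MIN node has a ceiling at least as large as that node's. Ceilings are therefore nondecreasing along the descent, and $U(y)\ge U(w)\ge x(w)$ for every ancestor $w$ of $y$. Thus $U(y)\ge p(v)$.

A left sibling $z'$ of $z$ is solved, so $x(z')=U(z')\ge U(y)\ge p(v)$. ∎

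**Proof of Theorem 4.2.** Fix a visited MAX node $v$, and count the rounds $(v,y,z)$ with $z$ visited.

- By Lemma 4.1, each $y$ has at most one visited child with value below $p(v)$. So there are at most $b$ falls.
- In a ride, $x(y)=p(v)\ge x(v)$, so $y$ is the unique best child of $v$. So there are at most $b$ rides.
- There are at most $b^2$ jumps.

Attach to each node at depth $2k$ the word listing the types of its $k$ rounds. A given word with $j$ jumps belongs to at most $b^{k+j}$ visited nodes.

After a fall we have $x(z)<p(z)$, so the next round is not a ride. Hence the $j$ jumps cut the word into $j+1$ pieces, each consisting of some rides followed by some falls. Such a word is specified by $2j+2$ nonnegative integers with sum $k-j$, which gives $\binom{k+j+1}{2j+1}$ words. Since $k+j+1\le h+1$, the total number of words is at most
$$\sum_{i\le 2J+1}\binom{h+1}{i}\le\left(\frac{e(h+1)}{2J+1}\right)^{2J+1}.$$
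Multiplying by $b^{k+J}\,b^{h-2k}=b^{\lceil h/2\rceil+J}$ proves the theorem. ∎

### A.2 Jumps are rare

The next proposition is used for both Theorem 5.1 and Theorem 6.1. Let $G:\mathbb R\to[0,1]$ be nonincreasing, and call $G(x)$ the *gap* of the value $x$.

**Proposition A.1.** *Let $0<\sigma\le1\le\kappa$, $0<\delta<1/3$ and $0<\tau<1$. Consider a random game in which, almost surely, best children are unique and all gaps are positive. Suppose that along every line, conditionally on the values seen so far:*

*(a) at a MIN node with gap $g$, the move is a mistake leading to a gap in the interval $I$ with probability at most $\kappa|I|/\min(\sigma,g)$, for every $I$;*

*(b) at a MAX node, the move is a mistake leading to a gap at most $\tau$ with probability at most $\delta$.*

*Then for every integer $L\ge1$, with probability at least $1-b^{-h}$, the number of jumps on every line is at most*
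$$3+\frac\kappa\delta\Big(\frac1\sigma+2\ln\frac1\tau+2L\ln\frac{\kappa}{\delta\sigma}\Big)+\frac{6h\ln b}{\ln(1/(3\delta))}+\frac hL. \tag{2}$$

**Proof.** Put $a=\delta\sigma/\kappa$ and $t_0=\tau a^L$. Starting from $t_0$, cover $(t_0,1]$ by consecutive *cells* $(t,t']$ with $t'=t+(\delta/\kappa)\min(\sigma,t)$. The endpoints grow geometrically below $\sigma$ and arithmetically above it. Using $\ln(1+u)\ge u/2$ for $0\le u\le1$, the number of cells satisfies
$$M\le2+\frac\kappa\delta\Big(\frac1\sigma+2\ln\frac1{t_0}\Big).$$

**Bad rounds.** Call a round $(v,y,z)$ *bad* if at least one of the following occurs.

1. MAX makes a mistake and $G(x(y))\le\tau$.
2. $G(x(z))\le a\,G(x(y))$.
3. $G(p(v))>t_0$, MIN makes a mistake, and $G(x(z))$ lies in the cell containing $G(p(v))$.

Event 1 has conditional probability at most $\delta$ by (b). Event 2 requires a mistake. With $g=G(x(y))$, hypothesis (a) bounds its probability by $\kappa ag/\min(\sigma,g)\le\kappa a/\sigma=\delta$. In event 3 the cell $(t,t']$ is determined by the past, and $g\ge G(p(v))>t$. So (a) bounds its probability by $\delta$ as well.

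On a fixed line, any $n$ specified rounds are therefore all bad with probability at most $(3\delta)^n$. Put $m=3h\ln b/\ln(1/(3\delta))$. There are $b^h$ lines and at most $2^h$ sets of rounds on each. The probability that some line has at least $m$ bad rounds is thus at most $b^h2^h(3\delta)^m\le b^{-h}$.

Assume from now on that every line has fewer than $m$ bad rounds, and fix a line. The gap of the record is nonincreasing along it.

**Case 1: jumps with $G(p(v))>t_0$.** In a jump, MIN makes a mistake and $x(z)$ is the new record. If the round is not bad, the gap of the record leaves its cell, and it never returns. There are at most $M+m$ such jumps.

**Case 2: jumps with $G(p(v))\le t_0$.** Consider two consecutive jumps of this kind, in rounds $r<r'$. After round $r$, the current value equals the record. As long as MAX then plays best moves, every round is a ride and the value remains equal to the record. Since round $r'$ is a jump, MAX makes a mistake in some round of $(r,r']$.

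Suppose that no round of $(r,r']$ is bad. After that mistake the gap exceeds $\tau$. Moves of MAX do not decrease the gap, and each move of MIN multiplies it by more than $a$. At the end of round $r'$ the gap is at most $t_0=\tau a^L$. Hence $r'-r>L$.

The intervals $(r,r']$ are disjoint, and each contains a bad round or is longer than $L$. There are at most $1+m+h/L$ jumps of this kind. Adding the two cases gives (2). ∎

### A.3 Proofs of Theorems 5.1 and 6.1

**Proof of Theorem 5.1.** Take $G(x)=1-x$ on $(0,1)$, and set
$$\delta=s^{-1/2},\qquad \tau=\frac{\delta\sigma}{2\kappa},\qquad L=\lceil\ln s\rceil .$$
Hypothesis (a) is condition (1).

For (b), consider a MAX node with value $x$. If $x<1/2$, all its children have gap larger than $1/2>\tau$. If $x\ge1/2$, its room is at least $1/2$, and (1) bounds the probability by $2\kappa\tau/\sigma=\delta$.

Since $1/\sigma=h/s$ and $s\le h$, the bound (2) is
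$$O\Big(\frac h{\sqrt s}+\sqrt s\,\ln s\,\ln h+\frac h{\ln s}\Big)=O\Big(\frac h{\ln s}\Big),$$
with constants depending only on $b$ and $\kappa$. For $s$ large this is at most $h/2$. Theorem 4.2 then gives the stated estimate for all orderings. ∎

**Proof of Theorem 6.1.** Take $G(x)=\mu((x,\infty))$. As $\mu$ is atomless, best children are almost surely unique. Every value in the tree comes from a sample of $\mu$ or of $\nu$, possibly conditioned. Samples of $\mu$ have positive gap almost surely, and so do samples of $\nu$ by the standing assumption of Section 2. In particular $\nu(G\le\tau)\to0$ as $\tau\to0$.

At a MIN node with gap $g$, the gap after a mistake is uniform on $(0,g)$. So (a) holds with $\sigma=\kappa=1$.

Now consider a MAX node with value $x$. If $G(x)>\tau$, no child has gap at most $\tau$. Otherwise $\{G>\tau\}\subset(-\infty,x]$, and the probability in (b) is at most $\nu(G\le\tau)/\nu(G>\tau)$. So for every $\delta$, hypothesis (b) holds with some $\tau$ independent of $h$.

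Given $0<\varepsilon<1/2$, choose $\delta$ and $L$ so that the last two terms of (2) sum to at most $\varepsilon h/2$. The other terms do not depend on $h$. For large $h$, with probability at least $1-b^{-h}$, every line then has at most $\varepsilon h$ jumps. By Theorem 4.2, the expected cost under the worst ordering is at most
$$1+b^{h/2}\exp\big(O(h\,\varepsilon\ln(1/\varepsilon))\big).$$
Let $\varepsilon\to0$. The matching lower bound is that of Knuth and Moore. ∎

### A.4 Proof of Theorem 5.2

Call the root *admissible*. For a round $(v,y,z)$ with $v$ admissible, call $z$ admissible if all its left siblings have value at least $p(v)$. By Lemma 4.1, every visited node at even depth is admissible.

Let $\mathcal F_v$ be generated by the values of $v$, of its ancestors, and of the siblings of all these nodes. Admissibility of $v$ is $\mathcal F_v$-measurable. Write $g(v)=1-x(v)$ and $\ell(v)=1-p(v)$, so that $\ell(v)\le g(v)$. Put $K=b\kappa$ and $A=K/\sigma$.

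Let $y$ be a child of an admissible node $v$. We use two facts.

- Given $\mathcal F_y$, the expected number of children of $y$ with gap in an interval $I\subset(0,g(y))$ is at most $K|I|/\min(\sigma,g(y))$.
- Almost surely, at most one admissible child of $y$ has gap at least $\ell(v)$. We call it the *free* child, and we call children with gap below $\ell(v)$ *rising*.

To see the second fact, suppose first that $x(y)=p(v)$. Then only the best child of $y$ has gap at least $\ell(v)$. If instead $x(y)<p(v)$, almost surely no child has value exactly $p(v)$, and only the leftmost child with value below $p(v)$ can be admissible.

**The potential.** Let $0<\eta\le1$ and $\gamma=1/(6+6\ln A)$. Define $t_1$ by $3At_1^\gamma=\eta^2/2$, and set
$$t_0=\frac{t_1}{2A},\qquad B=\frac{2b}{\eta^2},\qquad H(g)=\min\{1,(t_1/g)^\gamma\},\qquad \Lambda(u)=\int_{t_0}^u\frac{K\,dt}{\min(\sigma,t)}.$$
For a node $v$ at even depth, put
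$$V(v)=\begin{cases}B\,e^{\Lambda(\ell(v))/\eta}&\text{if }\ell(v)>t_0,\\[2pt] 1+H(g(v))/\eta&\text{if }\ell(v)\le t_0.\end{cases}$$
We claim that for every admissible $v$,
$$\mathbb E\Big[\sum_{z}V(z)\ \Big|\ \mathcal F_v\Big]\le b(1+\eta)V(v), \tag{3}$$
where $z$ ranges over the admissible grandchildren of $v$.

**Case 1: $\ell(v)>t_0$.** Fix a child $y$. Its free child has the same record as $v$, so it contributes $V(v)$. Rising children with gap above $t_0$ contribute, in expectation, at most
$$\int_{t_0}^{\ell(v)}Be^{\Lambda(t)/\eta}\,d\Lambda(t)=\eta\,(V(v)-B).$$
The other rising children contribute at most $b(1+1/\eta)\le\eta B$. Summing over $y$ gives (3).

**Case 2: $\ell(v)\le t_0$.** Fix a child $y$ with gap $g$. We first show that, given $\mathcal F_y$, its admissible children contribute in expectation at most
$$1+b(1+1/\eta)H(g). \tag{4}$$
This is clear if $H(g)=1$, so assume $g>t_1$.

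The expected number of rising children is at most $At_0/g=t_1/(2g)\le H(g)/2$. Each contributes at most $1+1/\eta$.

Let $Y$ be $g$ divided by the smallest gap among the children of $y$. Then $\Pr[Y>u\mid\mathcal F_y]\le A/u$ for $u\ge1$. Hence
$$\mathbb E[Y^\gamma\mid\mathcal F_y]\le\frac{A^\gamma}{1-\gamma}\le\frac65e^{1/6}<\frac32.$$
The free child therefore contributes at most $1+3H(g)/(2\eta)$. Since $b\ge2$, (4) follows.

It remains to sum over $y$. The best child of $v$ has gap $g(v)$. If $x(v)\ge1/2$, the gap after a mistake has density at most $2\kappa/\sigma$, so the other children contribute at most $2At_1^\gamma/(1-\gamma)$ to the expectation of $\sum_yH(g(y))$. If $x(v)<1/2$, they contribute at most $b(2t_1)^\gamma$. Both quantities are at most $3At_1^\gamma=\eta^2/2$. The left side of (3) is thus at most
$$b+b\Big(1+\frac1\eta\Big)\Big(H(g(v))+\frac{\eta^2}2\Big)\le b(1+\eta)V(v).$$

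**Conclusion.** We have $1\le V\le Be^{\Lambda(1)/\eta}$. Iterating (3), the expected number of admissible nodes at depth $2k$ is at most
$$b^k\,B\,\exp\big(\eta k+\Lambda(1)/\eta\big).$$
Take $\eta=\sqrt{(\ln h)/h}$. Then $\Lambda(1)\le K(1/\sigma+\ln(1/t_0))=O(\ln h)$ and $B=O(h)$, which proves the theorem. ∎

### A.5 Proof of Theorem 5.3

Label each node with a winner as follows. The winner at the root is uniform. If the player to move at a node is its winner, exactly one uniformly chosen child has the same winner. Otherwise all children have the same winner as the node. We say that a node is a *win* or a *loss* according to whether the player to move there is its winner.

We include a proof of the following known bound [18, 19], in the form we need.

**Lemma A.2.** *A randomized algorithm that reads leaf labels and finds the root label with probability at least $2/3$ reads at least $\rho(0)^h/(3b)$ leaves in expectation.*

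**Proof.** Suppose that reading a leaf costs $c_W$ if it is a win and $c_L$ if it is a loss. We turn an algorithm for height $h$ into one for height $h-1$, with the same success probability and no larger expected cost, where the new costs are
$$c_L'=b\,c_W,\qquad c_W'=c_L+\frac{b-1}2\,c_W.$$

For each node $u$ at depth $h-1$, pick a uniform child $u^*$. Answer "win" for every other child of $u$. When $u^*$ is requested, read $u$, and answer "loss" if and only if $u$ is a win. This simulates the correct distribution.

Fix $u$ and all randomness other than $u^*$. Let $n$ be the number of children of $u$ that would be read if all of them answered "win". The new algorithm reads $u$ with probability $n/b$.

If $u$ is a loss, both algorithms spend $nc_W$ on it in expectation. If $u$ is a win, the old algorithm spends in expectation at least
$$\frac nb\,c_L+c_W\sum_{j=1}^n\Big(1-\frac jb\Big)\ge\frac nb\,c_W',$$
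where the inequality uses $n\le b$.

Start from unit costs and apply this reduction $h$ times. Since $\rho=\rho(0)$ satisfies $\rho^2=\frac{b-1}2\rho+b$ and $\rho\le b$, induction gives $c_W\ge\rho^{h+1}/b$ and $c_L\ge\rho^h$. At height $0$, the root must be read with probability at least $1/3$, and the lemma follows. ∎

**The smooth embedding.** Let $\Delta=1/(h+5)$. For a node $v$, let $n_{\max}(v)$ count the moves of MAX on the path to $v$ that do not go to the leftmost child. Define $n_{\min}(v)$ in the same way for MIN. Put
$$\beta(v)=\begin{cases}\frac12+\Delta\,(1+n_{\min}(v))&\text{if MAX is the winner at }v,\\[2pt] \frac12-\Delta\,(2+n_{\max}(v))&\text{if MIN is the winner at }v.\end{cases}$$
Give each leaf $w$ the value $\beta(w)+\xi_w$, where the $\xi_w$ are independent and uniform on $(0,\Delta)$. All these values lie in $(0,1)$.

At each internal node $v$, exactly one child has $\beta$ equal to $\beta(v)$. It is the winning move if $v$ is a win, and the leftmost child if $v$ is a loss. For every other child, $\beta$ is worse for the player to move by at least $\Delta$. By induction from the leaves, that child is the unique best child, and $x(v)=\beta(v)+\xi_w$, where $w$ is the leaf reached from $v$ by best moves. This leaf is determined by the labels.

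Let $u$ be a child of $v$ that is not best, and let $w$ be the leaf reached from $u$ by best moves. No ancestor of $u$, and no sibling of such an ancestor, reaches $w$ by best moves. Their values are therefore determined by the labels and the noises other than $\xi_w$. Given all these, $x(u)$ is uniform on an interval of length $\Delta\ge\sigma$. So the game is strongly $(\sigma,1)$-smooth.

Finally, the value of a leaf can be generated from its label, its position and independent noise. The root value exceeds $1/2$ exactly when MAX is the winner. An algorithm for this game thus gives one for the labels with the same cost, and Lemma A.2 completes the proof. ∎

### A.6 Proof of Theorem 6.2

If $q=1$, then $\mu([-X,\infty))=0$ almost surely, contrary to the standing assumption. So $q<1$.

We use the negamax view to describe TEST$(s)$. It decides whether the value of a node exceeds $s$ by applying TEST$(-s)$ to the children from left to right. It stops at the first child whose value is below $-s$. In all the uses below, ties with the threshold have probability zero.

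**Cost of one test.** Let $|s|\le u$ and $q_u=\mu((-\infty,u))$. Let $W_n$ be the infimum of the expected cost of a test on a node of height $n$, over both thresholds $\pm s$ and over all node values above the threshold. Define $L_n$ in the same way for values below the threshold.

If the value is below the threshold, all children are tested, so $L_n\ge bW_{n-1}$.

If it is above, the inheriting child stops the scan. Each other child would stop it, independently, with probability at most $q_u$, because conditioning $\mu$ on an upper half-line can only reduce the mass of a lower half-line. The first $j$ children therefore all fail to stop the scan with probability at least $(1-j/b)(1-q_u)^j$. Hence
$$W_n\ge L_{n-1}+t(q_u)\,W_{n-1}.$$
The same induction as in Lemma A.2 gives
$$\min(W_n,L_n)\ge\rho(q_u)^n/b. \tag{5}$$

**ALPHA-BETA.** Suppose that a node is searched with a window containing $0$ in its interior. Until the first child with negative value has been searched, no cutoff occurs and the window still contains $0$. By induction, ALPHA-BETA reads every leaf that TEST$(0)$ reads. Now (5) with $u=0$ gives $r\ge\rho(q)$.

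If $q=0$, every node with positive value has exactly one child with negative value. When that child is always placed last, TEST$(0)$ reads all $b^h$ leaves, and so does ALPHA-BETA.

For the other two algorithms, let $u_0=\min\{|x|:x\in\operatorname{supp}\mu\}$ and take $u>u_0$. Then $\mu((-u,u))>0$. As $\mu$ is atomless, $q_u\to q$ when $u\downarrow u_0$. Since $\rho$ is continuous, it suffices to show that $r\ge\rho(q_u)$.

**SCOUT.** With a positive probability independent of $h$, the root value lies in $(-u,u)$ and the first child inherits it. SCOUT evaluates this child, and then tests the second child at a threshold of absolute value less than $u$. By (5), $r\ge\rho(q_u)$.

**SSS\*.** We use the following result of [16]. SSS\* reads the same leaves as a sequence of null-window searches from the root that store the bounds they find. The first search asks whether the value is at least $+\infty$. Each later search uses as its threshold the upper bound returned by the previous one, and the sequence stops when a search succeeds.

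Return to the minimax view. Let $y$ be the first child of the root, and let $z_1,z_2$ be the first two children of $y$. With a positive probability independent of $h$, the moves to $y$ and to $z_1$ are mistakes and
$$-u<x(\text{root})<x(z_1)<u.$$

On this event, every search with threshold above $x(z_1)$ fails at $z_1$ and enters no other child of $y$. The upper bound it returns is therefore at least $x(z_1)$. The thresholds eventually decrease to $x(\text{root})$, so some search has threshold exactly $x(z_1)$.

That search succeeds at $z_1$ and enters $z_2$ for the first time. Nothing is stored below $z_2$, so it performs a full test there, at height $h-2$. By (5), $r\ge\rho(q_u)$. ∎
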